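# A One-Inequality Proof of the Bias Bounds for Self-Normalized Ranking Estimators

Claude

*Autonomous unpublished manuscript*

We give a short proof of the finite-sample bias bounds of London et al. for two self-normalized off-policy ranking estimators, SNIPM and SNIPM-G. Once rewards are measured downward from their maximum, both bounds follow from the inequality $t+1/t\ge 2$, with no tail bound, conditioning or analysis of mean squared error. Under the original assumptions, the proof also improves the dependence on the weights' standard deviation from $6\sigma^2+2\sigma$ to $\sigma^2+\sigma/2$. A two-item example shows that neither new coefficient can be lowered.

## 1 INTRODUCTION

Before a new ranker is deployed, its reward is often estimated from the logs of an older one. Importance weighting corrects for the difference between the two, and *self-normalization*, which divides by the average weight, stabilizes the result. The price is a bias, caused by the randomness of the denominator.

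London et al. [7] introduced two self-normalized estimators for ranking. Their main result (Proposition 1 of [7]) is that each has bias $\mathrm{O}(k/n)$, for $k$ positions and $n$ records, provided the rewards are bounded and the weights have finite variance. The difficulty is that these assumptions allow the denominator to be arbitrarily close to zero.

We show that small denominators need no analysis of their own. The reciprocal lies above its tangent line at one, so a ratio with a *nonnegative* numerator can only decrease when the reciprocal is replaced by that line. We therefore subtract the rewards from their maximum, instead of centering them at their mean. The bias is then at most the covariance of two sample means, which is $1/n$ times the covariance for a single record. The same calculation covers both estimators and yields optimal coefficients.

## 2 PRELIMINARIES

We work in the setting of [7]. Given a random context $x$, a policy $\pi$ draws a ranking $A=(a_1,\dots,a_k)$, and position $j$ earns a random reward $r(x,A;j)$. Write $\pi(a\mid x,j)$ for the probability that item $a$ is placed at position $j$. Let $R_j(\pi)$ be the expected reward at that position, and let $R(\pi)\triangleq\sum_{j=1}^k R_j(\pi)$. As in [7], rewards follow the *item-position model* (IPM) [6]: given $x$ and $A$, the mean reward at position $j$ is a function $\mu_j(x,a_j)$ of the context and the item shown there.

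The data consist of $n$ i.i.d. records, $S\triangleq(x_i,(a_{ij},r_{ij})_{j=1}^k)_{i=1}^n$, collected by a logging policy $\pi_0$. For a target policy $\pi$, define the importance weights and their average over positions,
$$
w_{ij}\triangleq\frac{\pi(a_{ij}\mid x_i,j)}{\pi_0(a_{ij}\mid x_i,j)},\qquad W_i\triangleq\frac1k\sum_{j=1}^k w_{ij},
$$
and denote their variances by $\sigma_{w_j}^2$ and $\sigma_W^2$. Positions within a record may be dependent. We write $z_+\triangleq\max\{z,0\}$.

### 2.1 Bounding the Bias of a Ratio

Earlier finite-sample analyses handle the random denominator in one of three ways. The first is *thresholding*. London et al. [7], adapting Agapiou et al. [1], split the expectation according to whether the average weight exceeds $1/2$. They bound one part with Chebyshev's inequality and the other with Cauchy–Schwarz and a second-moment estimate for the numerator.

The second goes through the *mean squared error*. By an identity of Hartley and Ross [4], the bias is minus the covariance between the estimator and the average weight. Cauchy–Schwarz then converts a bound on mean squared error into a bound on bias; see Sanz-Alonso et al. [8, Chapter 5], and compare [1, Theorem 2.3]. This is the shortest published argument we know of for an $\mathrm{O}(1/n)$ bias under finite weight variance, and it can be adapted to ranking. However, the covariance still contains the ratio, so the mean squared error bound has to be proved first.

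The third, and the closest to ours, is to *leave one out*. One uses symmetry to single out a record, conditions on it, and applies Jensen's inequality to the other $n-1$ weights. Verdun et al. [9, Lemma 1 and Theorem 3] obtain a one-sided $\mathrm{O}(1/n)$ bound in this way, for nonnegative rewards and bounded weights. Huggins and Roy [5] earlier used Jensen's inequality to bound divergences between a sampler and its target. The idea of combining convexity with nonnegativity is thus already present in this line of work. This route leaves a random denominator to be estimated afterwards, and we will see that the last estimate suffices without the steps before it (Remark 1).

Linearizing the reciprocal is also classical: it is the delta method for ratio estimators [2]. It is normally used as an approximation, whose remainder must be controlled; see [3, Theorem 2.1] for a rigorous asymptotic statement. Our observation is that shifting the rewards gives the remainder a favorable sign for every $n$, so it can be dropped. None of the results cited above is used in our proofs.

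## 3 SELF-NORMALIZED IPM ESTIMATORS

Both estimators of [7] can be expressed through weighted averages of the logged rewards. SNIPM takes one average per position, while SNIPM-G pools all positions:
$$
\hat R_{\text{SNIPM}}(\pi,S)\triangleq\sum_{j=1}^k\hat R_j,\qquad\text{where}\quad \hat R_j\triangleq\frac{\sum_{i} w_{ij}r_{ij}}{\sum_{i} w_{ij}},\tag{1}
$$
$$
\hat R_{\text{SNIPM-G}}(\pi,S)\triangleq k\cdot\frac{\sum_{i,j} w_{ij}r_{ij}}{\sum_{i,j}w_{ij}}.\tag{2}
$$
If all the weights in an average vanish, a case left unspecified in [7], we give that average an arbitrary fixed value $c\in[\inf r,\sup r]$. Remark 2 covers other conventions, including $0/0=0$.

### 3.1 Bias Analysis

The following statement has the same hypotheses as Proposition 1 of [7]. Its proof is in Appendix A.

**Proposition 1.** *Suppose that (common support) $\pi(a\mid x,j)>0$ implies $\pi_0(a\mid x,j)>0$, for all $x$, $a$ and $j$; (bounded rewards) $\sup r-\inf r\le M<\infty$; and (finite variance) $\sigma_{w_j}^2<\infty$ for all $j$. Then, for every $n\ge1$,*
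$$
\big|\mathbb E[\hat R_{\text{SNIPM}}(\pi,S)]-R(\pi)\big|\le\sum_{j=1}^k\frac{M\big(\sigma_{w_j}^2+\frac12\sigma_{w_j}\big)}{n}\tag{3}
$$
*and*
$$
\big|\mathbb E[\hat R_{\text{SNIPM-G}}(\pi,S)]-R(\pi)\big|\le\frac{kM\big(\sigma_W^2+\frac12\sigma_W\big)}{n}.\tag{4}
$$

London et al. bound the signed bias by the same expressions with $6\sigma^2+2\sigma$ in place of $\sigma^2+\sigma/2$. Eqs. 3 and 4 therefore imply their result, with at least a factor of four to spare. As in the original, both bounds vanish when $\pi=\pi_0$. Also, variance and standard deviation are convex functions of a random variable, so the bound in Eq. 4 never exceeds the one in Eq. 3.

## 4 A TWO-ITEM EXAMPLE

To see how much the argument loses, take one context, one position and two items, with rewards $1$ and $0$. The logging and target policies show the first item with probabilities $p$ and $q$, respectively, where $0<q<p<1$. The two estimators coincide, and $M=1$. A calculation (Appendix B) gives the weight variance and the limiting scaled bias:
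$$
\sigma^2=\frac{(p-q)^2}{p(1-p)},\qquad L\triangleq\lim_{n\to\infty}n\big(\mathbb E[\hat R_1]-R(\pi)\big)=\frac{q(1-q)(p-q)}{p(1-p)}.\tag{5}
$$
If Proposition 1 held with $\alpha\sigma^2+\beta\sigma$ in place of $\sigma^2+\sigma/2$, for universal constants $\alpha$ and $\beta$, then we would have $L\le\alpha\sigma^2+\beta\sigma$. Consider two limits.

- Let $p=1/2$ and $q\uparrow1/2$. Then $\sigma\to0$ and $L/\sigma=2q(1-q)\to1/2$, which forces $\beta\ge1/2$.
- Let $p=1-\delta^3$, $q=1-\delta$ and $\delta\downarrow0$. Then $\sigma\to\infty$ and $L/\sigma^2=1/(1+\delta)\to1$, which forces $\alpha\ge1$.

Thus, neither coefficient can be reduced, even if the other is increased.

## 5 CONCLUSIONS AND FUTURE WORK

The bias bounds for SNIPM and SNIPM-G follow, with optimal coefficients, from a single tangent-line inequality. Independence across records is used only to cancel the cross terms of a covariance. This suggests extending the bounds to dependent logs, where those terms would be estimated instead.

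## A DEFERRED PROOFS

It suffices to bound the signed bias from above, since negating the rewards (and $c$) negates the bias and preserves the assumptions. We also note that common support and the IPM give
$$
\mathbb E[w_{ij}]=\mathbb E_x\sum_a\pi(a\mid x,j)=1,\qquad \mathbb E[w_{ij}r_{ij}]=\mathbb E_x\sum_a\pi(a\mid x,j)\,\mu_j(x,a)=R_j(\pi).\tag{6}
$$

### A.1 Proof of Eq. 3

**Lemma 1.** *Let $u$ and $v$ be nonnegative random variables with $u\le Mv$, $\mathbb E[v]=1$ and $\operatorname{Var}(v)=\sigma^2<\infty$. Let $(\bar u,\bar v)$ be the mean of $n$ i.i.d. copies $(u_i,v_i)$ of $(u,v)$, and let $\bar u/\bar v$ take any fixed nonnegative value when $\bar v=0$. Then*
$$
\mathbb E[u]-\mathbb E[\bar u/\bar v]\le\frac{M(\sigma^2+\sigma/2)}{n}.
$$

*Proof.* For $t>0$, we have $1-1/t\le t-1$. Setting $t=\bar v$ and multiplying by $\bar u\ge0$ gives
$$
\bar u-\bar u/\bar v\le\bar u(\bar v-1).\tag{7}
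$$
This also holds when $\bar v=0$, because then $\bar u=0$. Now take expectations. For $i\ne\ell$, independence gives $\mathbb E[u_i(v_\ell-1)]=0$, so only the $n$ diagonal terms on the right survive. Using $0\le u\le Mv$,
$$
\mathbb E[u]-\mathbb E[\bar u/\bar v]\le\frac{\mathbb E[u(v-1)]}{n}\le\frac Mn\,\mathbb E[v(v-1)_+]=\frac Mn\Big(\mathbb E[(v-1)_+^2]+\mathbb E[(v-1)_+]\Big).
$$
The first term in parentheses is at most $\sigma^2$. Since $v-1$ has mean zero, the second equals $\frac12\mathbb E|v-1|\le\sigma/2$. □

Let $b\triangleq\sup r$, so that $0\le b-r_{ij}\le M$. For a fixed position $j$, apply Lemma 1 to
$$
u_i=w_{ij}(b-r_{ij}),\qquad v_i=w_{ij},
$$
with the value $b-c\ge0$ when $\bar v=0$. Eq. 6 gives $\mathbb E[v]=1$ and $\mathbb E[u]=b-R_j(\pi)$, while Eq. 1 gives $\bar u/\bar v=b-\hat R_j$. The left side of the lemma is therefore $\mathbb E[\hat R_j]-R_j(\pi)$. Summing over $j$ proves Eq. 3. □

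### A.2 Proof of Eq. 4

Apply Lemma 1 in the same way to
$$
u_i=\frac1k\sum_{j=1}^k w_{ij}(b-r_{ij}),\qquad v_i=W_i.
$$
As an average of the $w_{ij}$, the variable $W_i$ has mean one and finite variance. Eqs. 6 and 2 give $\mathbb E[u]=b-R(\pi)/k$ and $\bar u/\bar v=b-\hat R_{\text{SNIPM-G}}(\pi,S)/k$. The left side of the lemma is therefore $1/k$ times the bias, which proves Eq. 4. □

*Remark 1.* In the notation of Lemma 1, for $n\ge2$, the leave-one-out argument of Section 2.1 gives $\mathbb E[\bar u/\bar v]\ge\mathbb E[u/t]$ with $t=(v+n-1)/n$. One could continue from there to Lemma 1 by applying $1-1/t\le t-1$. Eq. 7 applies that same inequality directly to $\bar v$, which makes the symmetry reduction, the conditioning and the conditional Jensen step unnecessary. △

*Remark 2.* The upper bounds on the signed bias, which are what [7] states, use only $c\le\sup r$. In particular, they hold under the convention $0/0=0$ whenever the rewards are nonnegative. The condition cannot be dropped, here or in [7]. If every reward equals $b$, we may take $M=0$, yet any $c>b$ produces a positive bias as soon as the denominator vanishes with positive probability. △

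## B EXAMPLE DETAILS

This appendix verifies Eq. 5, which is not needed for Proposition 1. The two items have weights $s=q/p$ and $s'=(1-q)/(1-p)$. Thus
$$
s'-s=\frac{p-q}{p(1-p)}\qquad\text{and}\qquad\sigma^2=p(1-p)(s'-s)^2=\frac{(p-q)^2}{p(1-p)}.
$$
Let $\hat p$ be the fraction of records that show the first item. Then $\hat R_1=g(\hat p)$, where
$$
g(t)\triangleq\frac{st}{st+s'(1-t)}.
$$
This function is smooth on $[0,1]$, with $g(p)=q=R(\pi)$ and $g''(p)=2ss'(s'-s)$. Since $n\hat p$ is binomial, $\hat p$ has mean $p$ and variance $p(1-p)/n$, and $\mathbb E|\hat p-p|^3=\mathrm O(n^{-3/2})$. For fixed $p$ and $q$, Taylor's theorem therefore gives
$$
L=\tfrac12\,g''(p)\,p(1-p)=q(1-q)(s'-s)=\frac{q(1-q)(p-q)}{p(1-p)}.
$$
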